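\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\textbf{Weitzner's Model of Reputational Algorithm Aversion:
A Short Proof of the Main Result}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A worker who wants to look skilled may override an algorithm that he
knows to be more accurate than he is. \citet{weitzner} derives this behavior in
a binary forecasting game, and this paper gives a short proof of his main
result. When all signals are noisy and the algorithm is more accurate than the
low-skill worker, the game has exactly one informative equilibrium, meaning one
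in which, after each algorithmic signal, both forecasts are used and the correct
one earns the better reputation. In it, the high-skill worker reports his
signal, and the low-skill worker randomizes exactly when his signal conflicts
with the algorithm's. The proof takes no derivatives and does not enumerate
strategies.
\end{abstract}

\section{Introduction}

Professionals increasingly make forecasts with an algorithm's recommendation in
front of them, and they often give it too little weight. \citet{dietvorst} call
this ``algorithm aversion''. \citet{weitzner} shows that career concerns are
enough to produce it. His worker knows his own skill, sees a private signal and
a public algorithmic one, and chooses one of two forecasts so as to impress a
manager. The main result, Proposition 3 of that paper, is that there is a unique
informative equilibrium, and that in it the low-skill worker sometimes overrides
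an algorithm that is more accurate than he is.

Most of the original proof goes into ruling out other equilibria. One lemma
shows that the high-skill worker does not mix and then examines his four pure
strategies. A second rules out two kinds of low-skill behavior by signing two
rational functions of four variables. The low-skill worker's indifference
condition is then differentiated, and evaluated in closed form at an endpoint.

In this paper, I replace these calculations with two observations. First, a
forecast that the low-skill worker never makes would earn a perfect reputation
even when wrong, so in an informative equilibrium he makes both. The high-skill
worker's beliefs about the state lie on either side of the low-skill worker's,
and he therefore strictly prefers to report his signal. Second, the low-skill
worker's possible strategies can be ranked by how often he overrides, and more
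overriding makes an override less rewarding in each state. Two different
strategies thus cannot both be equilibria. It only remains to exhibit one
equilibrium, which the intermediate value theorem does.

The proof gives existence, the equation for the mixing probability, and
uniqueness among all informative equilibria, including mixed and asymmetric
ones. It needs the algorithm to be more accurate than the low-skill worker, but
it does not need Weitzner's further assumption that the algorithm is less
accurate than the high-skill worker. I spell out two conventions that are
implicit in the original: no signal is perfect, and an informative equilibrium
uses both forecasts after each algorithmic signal. The Appendix shows that the
result is false if either is dropped.

The model belongs to the literature on reputational cheap talk that follows
\citet{scharfstein}. Once the algorithm's signal is fixed, it is a binary game
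with an uneven prior and an expert who knows his ability. Equilibria in which an
able expert is honest and a less able one randomizes appear in \citet{trueman},
in the known-ability version of \citet{ottaviani}, and in \citet{li}.
\citet{avery} and \citet{levy} study contradicting public information as a sign
of ability.\footnote{I cite these earlier papers for their ideas, partly from
memory, and have not compared their proofs with mine line by line. No result
from any cited paper is used below.} The closest argument I know is in
\citet[Lemma 3.2 and Corollary 3.3]{lukyanov}, on forecast revision. It uses
both the ordering of types by their beliefs and the monotone effect of the low
type's mixing on reputations. I claim neither idea, and my existence step is of
the same kind. Uniqueness there is within a class of equilibria (his Definition
2.3) that prescribes the behavior of everyone except the low type with
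conflicting signals. In the present model, deriving that behavior is the task of
Weitzner's two lemmas, and it is mainly this part of the proof that I shorten.

\section{Model Setup}

The model and notation are those of \citet{weitzner}. A worker privately knows
his type $\theta\in\{\theta_L,\theta_H\}$ and a signal $s\in\{s_0,s_1\}$ about a
state $\omega\in\{\omega_0,\omega_1\}$. He and his manager both see an
algorithm's signal $a\in\{a_0,a_1\}$. The worker sends a forecast
$m\in\{m_0,m_1\}$, and then the state becomes public. He \emph{follows} the
algorithm if he sends $m_i$ after $a_i$, and \emph{overrides} it otherwise.

\subsection{Information Structure}

The type and the state are independent, and each takes its two values with equal
probability. Given both, the two signals are independent, with
\[
\Pr(s_i\mid\omega_i,\theta_L)=\upsilon_L,\qquad
\Pr(s_i\mid\omega_i,\theta_H)=\upsilon_H,\qquad
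\Pr(a_i\mid\omega_i,\theta)=\alpha\qquad(i=0,1).
\]

\begin{assumption}\label{ass}
$\frac12<\upsilon_L<\upsilon_H<1$ and $\upsilon_L<\alpha<1$.
\end{assumption}

\noindent I maintain this assumption throughout the main text. It includes
Weitzner's case $\alpha\in(\upsilon_L,\upsilon_H)$, and it gives every
combination $(\theta,s,a,\omega)$ positive probability.

\subsection{Worker's Objective and Equilibrium Concept}

Let $\hat\theta(m,a,\omega)$ be the probability that the manager assigns to high
skill at the end of the game. The worker's payoff from forecast $m$ is
\[
\sum_\omega \Pr(\omega\mid s,a,\theta)\,\hat\theta(m,a,\omega).
\]
An equilibrium consists of a possibly mixed forecast for each $(\theta,s,a)$ and
beliefs $\hat\theta$, such that the worker sends only payoff-maximizing
forecasts and beliefs obey Bayes' rule wherever it applies. Since $\theta$ is
uniform and independent of $(a,\omega)$, Bayes' rule reads
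\begin{equation}\label{bayes}
\hat\theta(m,a,\omega)=
\frac{\Pr(m\mid a,\omega,\theta_H)}
{\Pr(m\mid a,\omega,\theta_H)+\Pr(m\mid a,\omega,\theta_L)}.
\end{equation}

\section{Benchmark: No Algorithm}

Suppose that there is no algorithm and the manager expects both types to report
their signals. A correct forecast then earns
$\upsilon_H/(\upsilon_H+\upsilon_L)>\frac12$, and a wrong one earns
$(1-\upsilon_H)/(2-\upsilon_H-\upsilon_L)<\frac12$, whichever forecast was made.
Facing these rewards, a worker strictly prefers to name the state that he thinks
is more likely. Here that state is the one his signal indicates, so
truth-telling is an equilibrium.

\section{Algorithm}

The equilibrium conditions after $a_0$ and after $a_1$ involve separate parts of
the strategy and beliefs, and exchanging the labels $0$ and $1$ turns one set of
conditions into the other. The same is true of the definition below. It is
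therefore enough to prove existence and uniqueness after $a_0$, where $m_1$ is
the override.

\begin{definition}\label{def}
An equilibrium is informative if, after each $a$, both forecasts have positive
probability and the correct one earns the higher posterior:
\[
\hat\theta(m_1,a,\omega_1)>\hat\theta(m_0,a,\omega_1),\qquad
\hat\theta(m_0,a,\omega_0)>\hat\theta(m_1,a,\omega_0).
\]
\end{definition}

Write $p_{Lj}$ and $p_{Hj}$ for the probability that the low-skill and the
high-skill worker assign to $\omega_1$ after $(s_j,a_0)$. A worker with accuracy
$\upsilon$ multiplies the odds $(1-\alpha)/\alpha$ by $\upsilon/(1-\upsilon)$
after $s_1$, and by its reciprocal after $s_0$. Assumption \ref{ass} thus gives
\begin{equation}\label{order}
0<p_{H0}<p_{L0}<p_{L1}<p_{H1}<1\qquad\text{and}\qquad p_{L1}<\tfrac12.
\end{equation}
The gain from overriding for a worker with belief $p$ is
\[
g(p)=p\,\Delta_1+(1-p)\,\Delta_0,\qquad\text{where }
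\Delta_i=\hat\theta(m_1,a_0,\omega_i)-\hat\theta(m_0,a_0,\omega_i).
\]
The inequalities in Definition \ref{def} say that $\Delta_1>0>\Delta_0$. When
they hold, $g$ is strictly increasing.

\begin{lemma}\label{high}
In every informative equilibrium, the high-skill worker reports his signal.
\end{lemma}

\begin{proof}
The low-skill worker uses both forecasts. Otherwise one forecast would come only
from the high-skill worker and would earn a posterior of $1$ even when wrong,
contrary to Definition \ref{def}. As $g$ is strictly increasing, it follows that
$g(p_{L0})\le 0\le g(p_{L1})$, and then from \eqref{order} that
$g(p_{H0})<0<g(p_{H1})$.
\end{proof}

In words, if weak evidence can justify either forecast, strong evidence settles
the choice. Informative equilibria can now differ only through the low-skill
worker's strategy, which determines all beliefs by \eqref{bayes}.

\begin{lemma}\label{unique}
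There is at most one informative equilibrium.
\end{lemma}

\begin{proof}
In an informative equilibrium, let $x_j$ be the probability that the low-skill
worker overrides after $s_j$. Since $g(p_{L0})<g(p_{L1})$, the vector
$x=(x_0,x_1)$ has the form $(0,t)$ or $(t,1)$ with $t\in[0,1]$. Any two such
vectors are ordered coordinatewise. Two distinct informative equilibria can
therefore be labeled so that $\tilde x\ge x$, with $\tilde x_j>x_j$ for some
$j$. Let $\tilde g$ and $g$ be their gains from overriding.

Under $\tilde x$, the low-skill worker overrides strictly more often in each
state, while by Lemma \ref{high} the high-skill worker's behavior is unchanged.
The numerators in \eqref{bayes} are thus fixed and positive, so in each state
overriding earns strictly less and following earns strictly more. Hence
$\tilde g(p_{Lj})<g(p_{Lj})$. But $\tilde x_j>0$ requires
$\tilde g(p_{Lj})\ge0$, and $x_j<1$ requires $g(p_{Lj})\le0$, a contradiction.
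\end{proof}

The low-skill worker dilutes the value of any forecast that he makes more often.
This holds whichever signal he mixes after, so there is no need to rule out
overrides by a worker who agrees with the algorithm. Finding one informative
equilibrium is enough.

\begin{prop}[Algorithm Aversion; Weitzner's Proposition 3]\label{main}
Under Assumption \ref{ass}, there is exactly one informative equilibrium. In it,
the high-skill worker reports his signal. The low-skill worker follows the
algorithm when his signal agrees with it. When they conflict, he follows with
probability $\gamma\in(0,1)$ and reports his own signal otherwise. The number
$\gamma$ is the only zero in $[0,1]$ of
\[
G(\gamma)=\sum_\omega\Pr(\omega\mid s_1,a_0,\theta_L)
\bigl[\hat\theta(m_0,a_0,\omega)-\hat\theta(m_1,a_0,\omega)\bigr],
\]
where
\begin{align*}
\hat\theta(m_1,a_0,\omega_1)&=\frac{\upsilon_H}{\upsilon_H+(1-\gamma)\upsilon_L},\\
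\hat\theta(m_1,a_0,\omega_0)&=\frac{1-\upsilon_H}{1-\upsilon_H+(1-\gamma)(1-\upsilon_L)},\\
\hat\theta(m_0,a_0,\omega_1)&=\frac{1-\upsilon_H}{(1-\upsilon_H)+(1-\upsilon_L)+\gamma\upsilon_L},\\
\hat\theta(m_0,a_0,\omega_0)&=\frac{\upsilon_H}{\upsilon_H+\upsilon_L+\gamma(1-\upsilon_L)}.
\end{align*}
\end{prop}

\begin{proof}
For each $\gamma\in[0,1]$, the strategy described uses both forecasts, and
\eqref{bayes} gives the displayed beliefs. They are continuous in $\gamma$, and
under them $G(\gamma)=-g(p_{L1})$.

At $\gamma=0$ the rewards are those of the benchmark, so a worker strictly
prefers to name the more likely state. Since $p_{L1}<\frac12$, we get $G(0)>0$.
At $\gamma=1$ overriding earns $1$ and following earns less, so $G(1)<0$. Hence
$G$ has a zero, and all its zeros in $[0,1]$ are interior.

Take any such zero. In state $\omega_1$, the high-skill worker overrides more
often than the low-skill worker, because $\upsilon_H>(1-\gamma)\upsilon_L$, and
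so he also follows less often. By \eqref{bayes},
$\hat\theta(m_1,a_0,\omega_1)>\frac12>\hat\theta(m_0,a_0,\omega_1)$, so
$\Delta_1>0$. The indifference $g(p_{L1})=0$ then forces $\Delta_0<0$. The
inequalities in Definition \ref{def} therefore hold, $g$ is strictly increasing,
and \eqref{order} gives
\[
g(p_{H0})<g(p_{L0})<g(p_{L1})=0<g(p_{H1}).
\]
These are the four incentive conditions. Every zero of $G$ thus gives an
informative equilibrium, and different zeros give different ones. By Lemma
\ref{unique}, the equilibrium and the zero are both unique.
\end{proof}

Intuitively, consider a low-skill worker who disagrees with the algorithm. If he
is expected always to override, he prefers to follow, and if he is expected
always to follow, he prefers to override. Once he is indifferent, the ordering
of beliefs takes care of everyone else.

\section{Model Discussion}

The inequality $\alpha>\upsilon_L$ enters the proof only through
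$p_{L1}<\frac12$, which makes $\gamma$ positive. The inequality
$\alpha<\upsilon_H$ does not enter at all. It matters for whether the high-skill
worker's overrides are efficient, but the informative equilibrium has the same
form when a noisy algorithm is more accurate than both types.

Informativeness has to be checked at the zero of $G$, because it fails for large
$\gamma$. By \eqref{bayes}, $\Delta_0<0$ holds exactly when
$1-\upsilon_H<(1-\gamma)(1-\upsilon_L)$. The proof obtains this inequality from
indifference, without solving for $\gamma$, and so also yields the bound
\[
\gamma<\frac{\upsilon_H-\upsilon_L}{1-\upsilon_L}.
\]

Finally, the two conventions that I have made explicit are already in use in
\citet{weitzner}. His definition of an informative equilibrium displays only the
two inequalities, but the text after it explains that it excludes equilibria in
which everyone follows or everyone overrides. For this to be so, the
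inequalities must not be met merely by a choice of beliefs off the equilibrium
path. Requiring both forecasts to be used says exactly that the posteriors being
compared come from Bayes' rule. Likewise, his proof assigns a posterior of $1$
to a wrong override at $\gamma=1$, which presumes $\upsilon_H<1$.

\section{Conclusion}

In Weitzner's binary model with noisy signals, uniqueness of the informative
equilibrium rests on two facts. Workers are ordered by their beliefs about the
state, and a forecast loses value when the low-skill worker makes it more often.
When the algorithm is more accurate than that worker, a single change of sign
then locates the equilibrium and shows that it involves algorithm aversion.

\appendix

\section{Additional Proofs}

The following claims show that neither convention can be dropped. The proof of
Proposition \ref{main} does not use them.

\begin{claim}
Under Assumption \ref{ass}, uniqueness fails if Definition \ref{def} does not
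require both forecasts to be used.
\end{claim}

\begin{proof}
Let every worker follow the algorithm, which earns $\frac12$ in each state. Put
$\varepsilon=(1-p_{H1})/2$, and let an override, which is off the path, earn
$\frac12+\varepsilon$ when correct and $0$ when wrong. Both inequalities in
Definition \ref{def} hold. For every $p\le p_{H1}$ we have
$g(p)=p\varepsilon-(1-p)/2<0$, so this is a second equilibrium satisfying them.
\end{proof}

\begin{claim}
If $\upsilon_H=1$, then $G$ may have no zero in $(0,1)$, even though
$\frac12<\upsilon_L<\alpha<\upsilon_H$.
\end{claim}

\begin{proof}
Take $\upsilon_L=\frac35$ and $\alpha=\frac9{10}$, so that $p_{L1}=\frac17$. For
every $\gamma\in(0,1)$, a wrong forecast earns $0$ and a correct one earns
between $\frac12$ and $1$. Hence
$G(\gamma)\ge\frac67\cdot\frac12-\frac17>0$.
\end{proof}

\end{document}
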